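# Bayesian Update with Log-Sobolev Priors: Polynomial Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling needs exponentially many prior samples to approximate a high dimensional Bayesian update. This paper shows that, at any fixed accuracy per coordinate, polynomially many samples suffice for every log-Sobolev prior and every Lipschitz forward map. No convexity, smoothness or parametric form is assumed. The proof rests on a structure theorem: every log-Sobolev measure on $\mathbb R^d$ lies within Wasserstein distance $\varepsilon\sqrt d$ of a Lipschitz image of a Gaussian, with Lipschitz constant independent of $d$. We also show that the degree of the polynomial must grow as $\varepsilon\to0$, and that weighted samples from the standard and optimal proposals need exponential sample size for the same task. The results concern sample size, not computing time.

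## 1 Introduction

In many Bayesian computations the prior is available only through samples, such as a forecast ensemble or a training set. Importance sampling turns these samples into an approximate posterior by weighting them with the likelihood. It is consistent for every prior, but its cost is typically exponential in the dimension [1, 6, 10]. In the linear-Gaussian model with $d$ coordinates and signal-to-noise ratio $\lambda$, Sanz-Alonso and Wang [18] find that the second moment of the normalized likelihood averages to $(1+\lambda)^d$ over the data. The ensemble Kalman update handles the same model with order $d$ samples [2], but it relies on Gaussianity. Does the exponential cost belong to the non-Gaussian update itself, or only to the use of weights? This paper shows that, for a large nonparametric class of priors, it belongs to the weights.

A probability measure $\pi$ on $\mathbb R^d$ satisfies the *log-Sobolev inequality* with constant $c$ if
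$$
\pi(f^2\log f^2)-\pi(f^2)\log\pi(f^2)\le 2c\,\pi(|\nabla f|^2) \tag{1.1}
$$
for all smooth bounded $f$. We write $\mathcal L_d$ for the class with $c=1$; other constants are obtained by rescaling. Up to scale, the class contains strongly log-concave measures, and it is closed under products, Lipschitz maps and bounded perturbations of the log-density. Its members need not have densities.

We are given independent samples $u^{(1)},\dots,u^{(N)}$ from an unknown $\pi\in\mathcal L_d$, and data
$$
y=G(u)+\lambda^{-1/2}\zeta,\qquad u\sim\pi,\qquad \zeta\sim\mathcal N(0,I_k), \tag{1.2}
$$
where $G:\mathbb R^d\to\mathbb R^k$ is $1$-Lipschitz. We construct an estimate $\hat\pi$ of the prior such that
$$
\sup_{\pi\in\mathcal L_d}\mathbb E\,W_2^2(\hat\pi,\pi)\le\varepsilon^2d\qquad\text{whenever}\qquad N\ge(2d)^{K(\varepsilon)}, \tag{1.3}
$$
where $K(\varepsilon)$ does not depend on $d$. We then show that applying Bayes' rule to $\hat\pi$ gives an accurate update. Four features of this formulation should be kept in mind.

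First, accuracy is measured per coordinate, as with the root mean squared error used in data assimilation. A measure in $\mathcal L_d$ has total variance at most $d$, and we ask for squared errors of size $\varepsilon^2d$.

Second, errors are averaged over data drawn from the model. We control the posterior mean of $G(u)$, on average over the noise level, and the joint law of a posterior draw and the data. We do not control the worst-case error over bounded test functions studied in [1, 18]. Weighted samples need exponential sample size under our criterion too.

Third, nothing is assumed about the posterior. A nonlinear $G$ can make it multimodal even when the prior is Gaussian.

Finally, the result is statistical. The estimator searches a very large finite set, and the exponent we obtain is
$$K(\varepsilon)=\exp(C\varepsilon^{-C}).$$
Here and below $C$ denotes a universal constant that may change from one occurrence to the next. Our lower bound on the exponent is of order $\log(1/\varepsilon)$, so its true dependence on $\varepsilon$ remains open.

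### Main Goals, Specific Contributions and Outline

Our aim is to decide whether the sample size needed by the best method is polynomial or exponential in the dimension. The contributions, and their relation to earlier work, are as follows.

- Section 2 contains the main results. Theorem 2.1 shows that every log-Sobolev measure is approximately a Lipschitz image of a Gaussian, and Theorem 2.5 deduces (1.3). Exact Lipschitz maps from the Gaussian are known for strongly log-concave measures [9], for certain Gaussian mixtures [15] and for log-Lipschitz perturbations [12]. They are commonly used to *prove* log-Sobolev inequalities. Theorem 2.1 is an approximate converse, and to our knowledge it is new. It is analogous to the characterization of stationary codings of independent processes by a concentration property [14], but here there is no stationarity to exploit.

- Section 3 treats inverse problems. Theorem 3.1 gives a polynomial sufficient sample size, and Propositions 3.3 and 3.4 give necessary ones. The closest statistical work is that of Bizeul and Klartag [7], who bound the metric entropy of Lipschitz functions and learn them from polynomially many samples by low-degree approximation. The approximation rate they need is now known for strongly log-concave measures [23]; see also [24] in connection with score learning. That approach uses curvature of the unknown measure. We use only (1.1), and we apply polynomial approximation in a latent Gaussian space.

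- Section 4 considers one filtering step with nonlinear dynamics. The optimal proposal improves on the standard one [18], but both are known to collapse in high dimension [19]. We show that a forecast ensemble of polynomial size nevertheless contains enough information for the update.

## 2 Log-Sobolev Priors and Lipschitz Images of Gaussians

Subsection 2.1 lists the standard facts that we use. Subsection 2.2 proves the structure theorem, and Subsection 2.3 turns it into a bound on the sample size.

### 2.1 Entropy, Fisher Information and Transport

All measures below have finite second moments. We write $\mathcal N_n=\mathcal N(0,I_n)$ and $q_h=q*\mathcal N(0,hI)$. Relative entropy is denoted by $\mathrm{KL}$, and
$$
S(q)=-\int q\log q,\qquad J(q)=\int|\nabla\log q|^2\,dq,\qquad J(q\|p)=\int\Big|\nabla\log\frac qp\Big|^2dq .
$$
Suppose that $\pi$ satisfies (1.1) with constant $c$.

**(F1)** We have $\operatorname{Cov}(\pi)\preceq cI$, and $\pi(e^{\theta(f-\pi(f))})\le e^{c\theta^2/2}$ for $1$-Lipschitz $f$. Products preserve the constant, an $L$-Lipschitz image of $\pi$ has constant $cL^2$, and $\pi_h$ has constant $c+h$. See [4].

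**(F2)** Talagrand's inequality holds: $W_2^2(q,\pi)\le 2c\,\mathrm{KL}(q\|\pi)$. See [16].

**(F3)** Adding noise contracts relative entropy: $\mathrm{KL}(q_h\|\pi_h)\le\frac{c}{c+h}\mathrm{KL}(q\|\pi)$. See [11].

The next two facts do not involve (1.1).

**(F4)** The function $h\mapsto J(q_h)$ is nonincreasing and at most $d/h$. If $J(q)<\infty$, then $J(q_h)\le J(q)$ and $S(q_h)-S(q)=\frac12\int_0^hJ(q_r)\,dr$. See [4].

**(F5)** If $J(q)<\infty$, then $S(q')\le S(q)+J(q)^{1/2}W_2(q,q')$ for every $q'$. This is the HWI inequality for Lebesgue measure [3, 16]. We use it, as in [17], to transfer entropy estimates between nearby measures.

### 2.2 Approximation by Lipschitz Images

**Theorem 2.1.** *Let $\varepsilon\in(0,1)$ and $\Lambda=\exp(C\varepsilon^{-C})$. For every $d\ge1$ and $\pi\in\mathcal L_d$ there are $n\le\Lambda d$ and a $\Lambda$-Lipschitz map $F:\mathbb R^n\to\mathbb R^d$ such that*
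$$W_2(F_\#\mathcal N_n,\pi)\le\varepsilon\sqrt d .$$

Some error is unavoidable. The density proportional to $|x|^{1/2}e^{-x^2}$ on the line satisfies a log-Sobolev inequality by the criterion of [8]. It vanishes at its median, so by Gaussian isoperimetry it is not a Lipschitz image of a Gaussian.

A natural candidate for $F$ is the map from the driving noise of a Langevin diffusion to its position at a fixed time. This map is Lipschitz if the drift is, but (1.1) gives no control on the drift. Regularizing the potential changes the density by a factor exponential in $d$, which can destroy (1.1) and trap the diffusion. The main point of the proof is that *traps cost Fisher information*. We therefore regularize in a way that barely increases it.

**Lemma 2.2.** *Let $0<\eta\le1/4$, let $d\ge\eta^{-9}\log(2/\eta^2)$, and let $p=\pi_s$ with $s\ge\eta$. There is a probability measure $\nu\propto e^{-W}$, with finite second moment, such that $\nabla W$ is $12\eta^{-10}$-Lipschitz and*
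$$\mathrm{KL}(\nu\|p)\le2\eta^9d,\qquad J(\nu)\le J(p)+C\eta d .$$

*Proof.* Write $p=e^{-V}$. The function $V$ is smooth and bounded below, and $\nabla^2V\preceq I/s\preceq I/\eta$. Set
$$\delta=\eta^9,\qquad \ell^2=J(p)+\eta d\le 2d/\eta,\qquad A=\{|\nabla V|\le\ell\}.$$
Markov's inequality gives $p(A)\ge\eta d/\ell^2\ge\eta^2/2$. Moreover,
$$
V(x)\le V(a)+\ell|x-a|+\frac{|x-a|^2}{2\eta},\qquad a\in A,\ x\in\mathbb R^d. \tag{2.1}
$$

*Construction.* Let
$$\kappa(r)=(\ell^2r^2+\delta^2d^2)^{1/2}+\frac{2r^2}{\eta},\qquad M=\frac6{\eta\delta}.$$
The Hessian of $x\mapsto\kappa(|x|)$ lies between $0$ and $(\ell^2/(\delta d)+4/\eta)I\preceq MI$. For $r\ge0$,
$$
\ell r+\frac{2r^2}\eta\le\kappa(r)\le\delta d+\frac{Mr^2}2,\qquad 0\le\kappa'(r)\le\min\Big\{Mr,\ \ell+\frac{4r}\eta\Big\}. \tag{2.2}
$$
We use a variant of the double envelope of Lasry and Lions [13]:
$$U(z)=\min_{a\in A}\{V(a)+\kappa(|z-a|)\},\qquad W(x)=\max_{z}\{U(z)-M|x-z|^2\}.$$
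The minimum is attained because $A$ is closed. The maximum is attained because $U-\frac M2|\cdot|^2$ is concave.

The function $W+M|\cdot|^2$ is convex, being a maximum of affine functions. The function $W-M|\cdot|^2$ is concave, being the maximum over $z$ of the jointly concave function
$$U(z)-\tfrac M2|z|^2-\tfrac M2|2x-z|^2.$$
Hence $W$ is differentiable and $\nabla W$ is $2M$-Lipschitz. If $z$ is the maximizer at $x$, then $\nabla W(x)=2M(z-x)$.

*Relative entropy.* By (2.1) and (2.2), $W\ge U\ge V$ everywhere and $W\le V+\delta d$ on $A$. Thus $Z=\int e^{-W}$ satisfies
$$1\ge Z\ge e^{-\delta d}\eta^2/2\ge e^{-2\delta d}.$$
The density $\nu=e^{-W}/Z$ is at most $p/Z$, so it has finite second moment and $J(\nu)<\infty$. Also,
$$
\mathrm{KL}(\nu\|p)+\nu(W-V)=-\log Z\le2\delta d, \tag{2.3}
$$
and both terms on the left are nonnegative.

*Fisher information.* Fix $x$ with $g:=|\nabla W(x)|>\ell$, and let $z$ be the maximizer at $x$, so that $|x-z|=g/(2M)$. Let $z_\theta$ be obtained by moving $z$ a small distance $\theta$ toward $x$, and let $a_\theta$ be a minimizer for $U(z_\theta)$. Maximality of $z$ and convexity of $\kappa$ give
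$$g\theta-M\theta^2\le U(z)-U(z_\theta)\le\kappa(|z-a_\theta|)-\kappa(|z_\theta-a_\theta|)\le\theta\,\kappa'(|z-a_\theta|).$$
The points $a_\theta$ are bounded. Along a sequence $\theta\to0$ they converge to a minimizer $a$ for $U(z)$. With $r=|z-a|$ we obtain $g\le\kappa'(r)$. By (2.2),
$$|x-z|\le r/2,\qquad r\ge\eta(g-\ell)/4 .$$
We now have the two bounds
$$W(x)\ge V(a)+\ell r+\frac{2r^2}\eta-\frac{g^2}{4M},\qquad V(x)\le V(a)+\ell r+\frac{\ell g}{2M}+\frac{9r^2}{8\eta},$$
the second from (2.1). Subtracting,
$$W(x)-V(x)\ge\frac{7r^2}{8\eta}-\frac{g^2}M\ge\frac\eta{20}(g-\ell)^2-\frac{g^2}M .$$
Therefore, at every point,
$$|\nabla W|\le\ell+\Big[\frac{20}\eta\Big(W-V+\frac{|\nabla W|^2}M\Big)\Big]^{1/2}.$$
Taking norms in $L^2(\nu)$ and using (2.3),
$$J(\nu)^{1/2}\le\ell+(40\delta d/\eta)^{1/2}+(10\delta/3)^{1/2}J(\nu)^{1/2}.$$
Since $\delta=\eta^9$ and $\ell^2\le2d/\eta$, this gives $J(\nu)^{1/2}\le\ell+C\eta^4\sqrt d$. Squaring completes the proof. $\square$

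The next lemma writes $\nu$ as a mixture of approximate Lipschitz images of Gaussians, whose scores are on average close to that of $\nu$. Part (i) uses the familiar fact that relative Fisher information becomes small along a Langevin diffusion whether or not the diffusion mixes [5].

**Lemma 2.3.** *Let $\nu\propto e^{-W}$, where $\nabla W$ is $L$-Lipschitz and $L\ge1$. Let $P_t^x$ be the law at time $t$ of*
$$dX_r=-\nabla W(X_r)\,dr+\sqrt2\,dB_r,\qquad X_0=x .$$

*(i) For each $\theta>0$ there is $t\in[1,\,1+2L^2\operatorname{tr}\operatorname{Cov}(\nu)/\theta]$ such that*
$$\int P_t^x\,\nu(dx)=\nu,\qquad\int\mathrm{KL}(P_t^x\|\nu)\,\nu(dx)<\infty,\qquad\int J(P_t^x\|\nu)\,\nu(dx)\le\theta .$$

*(ii) For all $x$, all $t>0$ and each integer $m\ge1$, there is a $\sqrt{2t}\,e^{Lt}$-Lipschitz map $F:\mathbb R^{md}\to\mathbb R^d$ such that*
$$W_2(F_\#\mathcal N_{md},P_t^x)\le e^{Lt}\sqrt{td/m}.$$

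*Proof.* (i) The measure $\nu$ is invariant, which is the first assertion. The process $X_r+(1-r)(x'-x)$ starts at $x'$ and equals $X_1$ at time one. Its drift differs from the Langevin drift at its own position by at most $(1+L)|x-x'|$. Girsanov's theorem gives
$$\mathrm{KL}(P_1^x\|P_1^{x'})\le\tfrac14(1+L)^2|x-x'|^2\le L^2|x-x'|^2 .$$
By convexity in the second argument,
$$\int\mathrm{KL}(P_1^x\|\nu)\,\nu(dx)\le2L^2\operatorname{tr}\operatorname{Cov}(\nu).$$
Relative entropy decreases in time, and the dissipation inequality [3, Chapter 11] states that
$$\int_1^\infty J(P_t^x\|\nu)\,dt\le\mathrm{KL}(P_1^x\|\nu).$$
Integrating in $x$ and averaging over the stated interval gives the required $t$.

(ii) For a continuous path $b$ with $b_0=0$, let $X(b)$ solve $X_r=x-\int_0^r\nabla W(X_v)\,dv+\sqrt2\,b_r$. Gronwall's inequality gives
$$
|X_t(b)-X_t(b')|\le\sqrt2\,|b_t-b'_t|+\sqrt2\,L\int_0^te^{L(t-r)}|b_r-b_r'|\,dr. \tag{2.4}
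$$
For $\xi\in(\mathbb R^d)^m$, let $b(\xi)$ be the piecewise linear path with increments $\sqrt{t/m}\,\xi_i$ on a uniform grid of $[0,t]$. Put $F(\xi)=X_t(b(\xi))$. Since $|b_r(\xi)-b_r(\xi')|\le\sqrt t\,|\xi-\xi'|$, inequality (2.4) gives the Lipschitz bound.

Brownian motion agrees with its piecewise linear interpolation at time $t$, and their mean squared distance at any other time is at most $td/(4m)$. A second use of (2.4) gives the Wasserstein bound. $\square$

*Proof of Theorem 2.1.* Let $\eta\le1/4$ be the reciprocal of an integer, to be chosen at the end. Assume first that $d\ge\eta^{-9}\log(2/\eta^2)$.

*Step 1: choice of a noise level.* Put $h=\eta^3$ and split $[\eta,2\eta]$ into $\eta^{-2}$ intervals of length $h$. By (F4), $J(\pi_\eta)\le d/\eta$. Hence one of these intervals $[s,s+h]$ satisfies
$$
J(p)-J(p_h)\le\eta d,\qquad p:=\pi_s. \tag{2.5}
$$
The measure $p$ has log-Sobolev constant $1+s$, and $1+s+h\le2$.

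*Step 2: decomposition.* Let $\nu$ be given by Lemma 2.2. Then $J(\nu)\le Cd/\eta$, and (F2) gives
$$
W_2^2(\nu,p)\le8\eta^9d. \tag{2.6}
$$
In particular $\operatorname{tr}\operatorname{Cov}(\nu)\le Cd$. Apply Lemma 2.3(i) with $L=12\eta^{-10}$ and $\theta=\eta^3d$. It provides a time $t\le C\eta^{-23}$.

Write $q^x=P_t^x$, and let $\mathbb E_x$ denote the average over $x\sim\nu$. Since $\nabla\log q^x=\nabla\log(q^x/\nu)-\nabla W$ and $\mathbb E_xq^x=\nu$, the triangle inequality gives
$$
\mathbb E_xJ(q^x)\le\big(J(\nu)^{1/2}+(\eta^3d)^{1/2}\big)^2\le J(p)+C\eta d. \tag{2.7}
$$

*Step 3: the components are close to $p$.* Define
$$D=\mathbb E_x\mathrm{KL}(q^x\|p),\qquad D_h=\mathbb E_x\mathrm{KL}(q_h^x\|p_h).$$
The mixtures of the $q^x$ and of the $q_h^x$ are $\nu$ and $\nu_h$. Therefore
$$D=S(\nu)-\mathbb E_xS(q^x)+\mathrm{KL}(\nu\|p)<\infty,\qquad D_h\ge S(\nu_h)-\mathbb E_xS(q_h^x).$$
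Subtracting,
$$
D-D_h\le2\eta^9d+\mathbb E_x\big[S(q_h^x)-S(q^x)\big]-\big[S(\nu_h)-S(\nu)\big]. \tag{2.8}
$$
By (F4) and (2.7),
$$\mathbb E_x\big[S(q_h^x)-S(q^x)\big]\le\tfrac h2\big(J(p)+C\eta d\big).$$

To bound the last bracket in (2.8), note that $J(p)$ and $J(\nu_h)$ are at most $Cd/\eta$, and that $W_2(\nu_h,p_h)\le W_2(\nu,p)$. Thus (F5) and (2.6) give
$$S(\nu)\le S(p)+C\eta^4d,\qquad S(p_h)\le S(\nu_h)+C\eta^4d .$$
Together with (F4) and (2.5), these imply
$$S(\nu_h)-S(\nu)\ge\tfrac h2J(p_h)-C\eta^4d\ge\tfrac h2\big(J(p)-\eta d\big)-C\eta^4d .$$
The terms $\frac h2J(p)$ cancel in (2.8), leaving $D-D_h\le C\eta^4d$.

On the other hand, (F3) gives
$$D-D_h\ge\frac{h}{1+s+h}\,D\ge\frac{\eta^3}2D .$$
We conclude that $D\le C\eta d$.

*Step 4: conclusion.* Some $x$ satisfies $\mathrm{KL}(q^x\|p)\le C\eta d$. By (F2) and the bound $W_2^2(p,\pi)\le sd$, it also satisfies $W_2^2(q^x,\pi)\le C\eta d$. Lemma 2.3(ii) with $m=\lceil te^{2Lt}/\eta\rceil$ gives a map $F$ such that
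$$W_2^2(F_\#\mathcal N_{md},\pi)\le C\eta d .$$
Both $m$ and the Lipschitz constant of $F$ are at most $\exp(C\eta^{-33})$.

For smaller $d$, apply this result to $\pi^{\otimes r}\in\mathcal L_{rd}$ with $r=\lceil\eta^{-9}\log(2/\eta^2)\rceil$, and write $F=(F_1,\dots,F_r)$. The squared distances of the $r$ marginals to $\pi$ sum to at most $C\eta rd$. So one of the maps $F_i:\mathbb R^{mrd}\to\mathbb R^d$ has squared error at most $C\eta d$. Taking $\eta$ of order $\varepsilon^2$ proves the theorem. $\square$

### 2.3 Metric Entropy and Sufficient Sample Size

Lipschitz functions of a Gaussian vector are close to polynomials of bounded degree, and this bounds their metric entropy [7]. Theorem 2.1 transfers the bound to log-Sobolev measures.

**Corollary 2.4.** *For $\varepsilon\in(0,1)$ there are centered measures $\nu_1,\dots,\nu_M\in\mathcal L_d$, with $\log M\le(2d)^{K(\varepsilon)}$, such that every centered $\pi\in\mathcal L_d$ is within $W_2$-distance $\varepsilon\sqrt d$ of one of them.*

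*Proof.* Let $F$ be given by Theorem 2.1. By adding unused variables we may take $n=\lfloor\Lambda d\rfloor$. We may also center $F$, since this does not increase the distance to a centered measure.

Under $\mathcal N_n$ we have $\mathbb E\|\nabla F\|_{\mathrm{HS}}^2\le\Lambda^2d$. The Hermite truncation $F^{\le m}$ at degree $m=\lceil\Lambda^2/\varepsilon^2\rceil$ therefore satisfies
$$\mathbb E|F-F^{\le m}|^2\le\frac{\Lambda^2d}{m+1}\le\varepsilon^2d,\qquad\mathbb E|F^{\le m}|^2\le\Lambda^2d .$$
The truncation lies in a ball of radius $\Lambda\sqrt d$ in a fixed Euclidean space of dimension at most $d(n+1)^m$. This ball has an $\varepsilon\sqrt d$-net with at most $(3\Lambda/\varepsilon)^{d(n+1)^m}$ points.

The laws of these polynomial maps approximate every centered $\pi\in\mathcal L_d$ within $3\varepsilon\sqrt d$. Replace each law by a centered member of $\mathcal L_d$ within $3\varepsilon\sqrt d$ of it, and discard the law if there is none. The result is a $6\varepsilon\sqrt d$-net. Rescaling $\varepsilon$ gives the claim. $\square$

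**Theorem 2.5 (Sufficient Sample Size for the Prior).** *Let $\varepsilon\in(0,1)$ and $N\ge(2d)^{K(\varepsilon)}$. There is an estimator $\hat\pi=\hat\pi(u^{(1)},\dots,u^{(N)})$ with values in $\mathcal L_d$ such that*
$$\sup_{\pi\in\mathcal L_d}\mathbb E\,W_2^2(\hat\pi,\pi)\le\varepsilon^2d .$$

*Proof.* We use the minimum distance method of Yatracos [22]. Take the net of Corollary 2.4 at accuracy $\delta$. For each pair $j,l$, choose a $1$-Lipschitz $f_{jl}$ with
$$\nu_j(f_{jl})-\nu_l(f_{jl})=W_1(\nu_j,\nu_l).$$
Let $N'=\lfloor N/2\rfloor$, and let $\bar u$ be the mean of the first $N'$ samples. Let $\varpi$ be the empirical measure of $u^{(n)}-\bar u$ over the next $N'$ samples. Choose $\hat\imath$ to minimize
$$R_i=\max_{j,l}|\nu_i(f_{jl})-\varpi(f_{jl})|,$$
and let $\hat\pi$ be $\nu_{\hat\imath}$ translated by $\bar u$.

Let $\pi^\circ$ be the centered version of $\pi$. Let $e$ be the distance from $\bar u$ to the mean of $\pi$, and let $\Delta$ be the largest deviation of $\varpi(f_{jl})$ from its conditional mean given $\bar u$. By (F1),
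$$\mathbb Ee^2\le d/N',\qquad\mathbb E\Delta\le\big(2\log(2M^2)/N'\big)^{1/2}.$$
Choose $i$ with $W_2(\nu_i,\pi^\circ)\le\delta\sqrt d$. Then $R_i\le\delta\sqrt d+e+\Delta$, and
$$W_1(\nu_{\hat\imath},\nu_i)\le R_{\hat\imath}+R_i\le2R_i .$$
If $N'\ge2\delta^{-2}\log(2M^2)$, it follows that $\mathbb EW_1(\nu_{\hat\imath},\pi^\circ)\le7\delta\sqrt d$.

By (F1), centered members of $\mathcal L_d$ have fourth moment at most $Cd^2$. Hölder's inequality under a $W_1$-optimal coupling thus gives $W_2^2\le Cd^{2/3}W_1^{2/3}$ for any two of them. Consequently,
$$\mathbb EW_2^2(\hat\pi,\pi)=\mathbb Ee^2+\mathbb EW_2^2(\nu_{\hat\imath},\pi^\circ)\le C\delta^{2/3}d .$$
Take $\delta$ of order $\varepsilon^3$ and enlarge the constant in $K$. $\square$

## 3 Sample Size for Inverse Problems

Subsection 3.1 shows that the estimated prior gives an accurate Bayesian update. Subsection 3.2 shows that weighted samples cannot match its sample size, and Subsection 3.3 gives a lower bound for all methods.

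### 3.1 Inverse Problem Setting and Sufficient Sample Size

For a noise precision $t>0$, let $y_t=G(u)+t^{-1/2}\zeta$, where $u\sim\pi$ and $\zeta\sim\mathcal N_k$ are independent of each other and of the samples. The posterior and its approximation are
$$\mu_t^y(du)\propto e^{-\frac t2|y-G(u)|^2}\pi(du),\qquad\hat\mu_t^y(du)\propto e^{-\frac t2|y-G(u)|^2}\hat\pi(du).$$
Importance sampling is the same formula with the empirical measure in place of $\hat\pi$. Put
$$m_t(y)=\mu_t^y(G),\qquad\hat m_t(y)=\hat\mu_t^y(G),\qquad\mathrm{mmse}(t)=\mathbb E|G(u)-m_t(y_t)|^2 .$$
When $G$ is the identity, $m_t$ is the posterior mean of the state.

**Theorem 3.1 (Sufficient Sample Size for the Update).** *Let $N\ge(2d)^{K(\varepsilon)}$, and let $\hat\pi$ be the estimator of Theorem 2.5. The following hold for every $\pi\in\mathcal L_d$, every $1$-Lipschitz $G$ and every $\lambda>0$.*

*(i) The posterior means satisfy*
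$$
\frac1\lambda\int_0^\lambda\mathbb E|\hat m_t(y_t)-m_t(y_t)|^2\,dt\le\varepsilon^2d. \tag{3.1}
$$

*(ii) For each $\beta\in(0,1)$ there is a randomized estimator $\hat m$, computed from $y_\lambda$ and the samples, such that*
$$\mathbb E|\hat m-G(u)|^2\le\mathrm{mmse}\big((1-\beta)\lambda\big)+\varepsilon^2d/\beta .$$

*(iii) Draw $\hat u$ from $\hat\mu_\lambda^{y_\lambda}$. Then*
$$\mathbb E\,W_2^2\big(\mathrm{Law}(\hat u,y_\lambda\mid\hat\pi),\ \mathrm{Law}(u,y_\lambda)\big)\le6(1+\lambda)\varepsilon^2d .$$

The sample size in (i) and (ii) does not depend on the noise level. Part (ii) says that, at any given noise level, the samples are almost as useful as exact knowledge of the prior with slightly noisier data. Part (iii) is a backward error bound: $\hat u$ is close to an exact posterior draw for nearby data.

*Proof.* Condition on the samples and put $w=W_2(\hat\pi,\pi)$. Let $Q$ and $\hat Q$ be the laws of $y_\lambda$ under the priors $\pi$ and $\hat\pi$. Joint convexity of relative entropy, applied to an optimal coupling of the priors, gives
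$$
\mathrm{KL}(Q\|\hat Q)\le\lambda w^2/2. \tag{3.2}
$$

(i) The mismatched estimation identity of Verdú [21] states that
$$\mathrm{KL}(Q\|\hat Q)=\frac12\int_0^\lambda\mathbb E|\hat m_t(y_t)-m_t(y_t)|^2\,dt,$$
with the expectation taken under the true prior. It is Girsanov's formula for the process $tG(u)+B_t$, whose drifts under the two priors are the two posterior means. Combine it with (3.2) and average over the samples.

(ii) Draw $t$ uniformly from $[(1-\beta)\lambda,\lambda]$. Add independent Gaussian noise to $y_\lambda$ to obtain data of precision $t$, and apply $\hat m_t$. Given $t$, the mean squared error is
$$\mathrm{mmse}(t)+\mathbb E|\hat m_t(y_t)-m_t(y_t)|^2 .$$
The claim follows from (i), because $\mathrm{mmse}$ is nonincreasing.

(iii) Let $\Pi$ and $\hat\Pi$ be the joint laws of parameter and data under the two priors. Let $\tilde\Pi(du,dy)=Q(dy)\,\hat\mu_\lambda^y(du)$, which is the law of $(\hat u,y_\lambda)$. Using the same noise in both models gives $W_2^2(\Pi,\hat\Pi)\le2w^2$.

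The measures $\tilde\Pi$ and $\hat\Pi$ have the same conditional laws given $y$, so $\mathrm{KL}(\tilde\Pi\|\hat\Pi)=\mathrm{KL}(Q\|\hat Q)$. Moreover, $\hat\Pi$ is the image of $\hat\pi\otimes\mathcal N_k$ under a $(2+1/\lambda)^{1/2}$-Lipschitz map. Since $\hat\pi\in\mathcal L_d$, facts (F1) and (F2) together with (3.2) give
$$W_2^2(\tilde\Pi,\hat\Pi)\le(2\lambda+1)w^2 .$$
Hence $W_2^2(\tilde\Pi,\Pi)\le(4\lambda+6)w^2$, and we average over the samples. $\square$

*Remark 3.2.* The law of $G(u)$ belongs to $\mathcal L_k$, and Theorem 3.1 can be applied to it with the identity forward map. Parts (i) and (ii) then hold with $k$ in place of $d$, in both the error and the sample size. This estimator uses only the data and the evaluations $G(u^{(n)})$, which are the inputs of importance sampling.

### 3.2 Necessary Sample Size for Weighted Samples

A weighted mean lies in the convex hull of the samples. This elementary fact rules out all nonnegative weights that sum to one, however they are chosen.

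**Proposition 3.3.** *Let $x^{(1)},\dots,x^{(N)}\sim\mathcal N(0,b^2I_d)$ be independent of a square integrable random vector $m$. Any random vector $\hat m$ in their convex hull satisfies*
$$\big(\mathbb E|\hat m-m|^2\big)^{1/2}\ge\big(\mathbb E|m|^2\big)^{1/2}-b\sqrt{2\log N}.$$

*Proof.* Conditioning on $m$ and using the Gaussian maximal inequality,
$$\mathbb E\langle\hat m,m\rangle\le\mathbb E\max_n\langle x^{(n)},m\rangle\le b\sqrt{2\log N}\,\big(\mathbb E|m|^2\big)^{1/2}.$$
Now write $\mathbb E|m|^2=\mathbb E\langle m-\hat m,m\rangle+\mathbb E\langle\hat m,m\rangle$ and apply the Cauchy–Schwarz inequality. $\square$

Take $\pi=\mathcal N_d$ and let $G$ be the identity. Then $\mathbb E|m_t(y_t)|^2=td/(1+t)$, which is at least $\lambda d/(2+\lambda)$ for $t\ge\lambda/2$. A weighted mean that satisfies (3.1) with $\varepsilon^2\le\lambda/(8(2+\lambda))$ therefore needs
$$N\ge\exp\Big(\frac{\lambda d}{8(2+\lambda)}\Big).$$

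### 3.3 Necessary Sample Size for Arbitrary Methods

No polynomial of fixed degree suffices at every accuracy. The proof of the next result is in Appendix A.

**Proposition 3.4.** *There is a universal $c>0$ with the following property. Let $G$ be the identity, fix an integer $j\ge1$, and suppose that $N=o(d^j)$. For all large $d$, any estimators $\hat m_t$ computed from $y_t$ and the samples satisfy*
$$\sup_{\pi\in\mathcal L_d}\int_0^1\mathbb E|\hat m_t-m_t(y_t)|^2\,dt\ge c^jd .$$

Let $N^*(d,\varepsilon)$ be the smallest sample size with which some method attains (3.1) over $\mathcal L_d$, for $\lambda=1$ and $G$ the identity. Theorem 3.1 and Proposition 3.4 show that, for a universal $c'>0$, each small $\varepsilon$ and all large $d$,
$$d^{\,c'\log(1/\varepsilon)}\le N^*(d,\varepsilon)\le(2d)^{K(\varepsilon)}.$$

## 4 Sample Size for Data Assimilation

We now apply these results to one filtering step, and compare with the two proposals studied in [18].

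### 4.1 One-step Filtering with Nonlinear Dynamics

Consider
$$v_1=\Psi(v_0)+\xi,\qquad y_t=v_1+t^{-1/2}\zeta .$$
Here $v_0$, $\xi$ and $\zeta\sim\mathcal N_d$ are independent, the laws of $v_0$ and $\xi$ belong to $\mathcal L_d$, and $\Psi$ is $L$-Lipschitz. Let $m_t(y_t)=\mathbb E[v_1\mid y_t]$.

**Corollary 4.1.** *Given $N\ge(2d)^{K(\varepsilon/\sqrt{1+L^2})}$ independent samples of $v_1$, there are estimators of the filtering mean that satisfy (3.1) for every $\lambda>0$. They require no knowledge of $\Psi$ or of the laws of $v_0$ and $\xi$, beyond the constant $L$.*

*Proof.* By (F1), the law of $v_1/\sqrt{1+L^2}$ belongs to $\mathcal L_d$. Apply Theorem 3.1(i) to this law and rescale. $\square$

### 4.2 Comparison with Standard and Optimal Proposals

The standard proposal draws each particle from the law of $v_1$. The optimal proposal draws $v_0$ from its prior, and then $v_1$ from its law given $v_0$ and the data.

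**Proposition 4.2.** *Let $\Psi$ be the identity, let $v_0,\xi\sim\mathcal N_d$, and let $t\in[1/2,1]$. For either proposal, every convex combination $\hat m$ of $N$ particles satisfies*
$$\big(\mathbb E|\hat m-m_t(y_t)|^2\big)^{1/2}\ge\sqrt{d/12}-2\sqrt{\log N}.$$

*Proof.* We have $y_t\sim\mathcal N(0,(2+1/t)I)$ and $m_t(y_t)=2ty_t/(1+2t)$. Standard particles have law $\mathcal N(0,2I)$ and are independent of $y_t$. Since $\mathbb E|m_t(y_t)|^2\ge d$, Proposition 3.3 gives the claim for them.

Optimal particles have the form $ty_t/(1+t)+x^{(n)}$. The $x^{(n)}$ are independent of $y_t$ and have law $\mathcal N(0,b^2I)$, with $b^2=(1+t)^{-2}+(1+t)^{-1}\le2$. Moreover,
$$\mathbb E\Big|m_t(y_t)-\frac{ty_t}{1+t}\Big|^2=\frac{td}{(1+t)^2(1+2t)}\ge\frac d{12}.$$
Apply Proposition 3.3 after subtracting $ty_t/(1+t)$. $\square$

For small fixed $\varepsilon$, both proposals therefore need exponentially many particles in a model covered by Corollary 4.1.

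## Appendix A. Proof of Proposition 3.4

We choose the prior at random, and compare the risk of an estimator that sees only the samples with the risk of one that knows the prior.

*A random prior.* Let $n=\lfloor d/2\rfloor$; if $d$ is odd, the last coordinate is set to zero. Let $\theta$ be uniform on the unit sphere of $\mathbb R^n$. Let $T_1,\dots,T_n\in(\mathbb R^n)^{\otimes j}$ have independent standard Gaussian entries. Given $T$, let $\pi_T$ be the law of
$$u=\Big(\frac{\sqrt n}2\,\theta,\ F(\theta)\Big),\qquad F_i(\theta)=a\langle T_i,\theta^{\otimes j}\rangle .$$
By [20], the injective norm of $T$ is at most $C_0j\sqrt n$ on an event $\Omega$ of probability $1-o(1)$, for a universal $C_0\ge1$. Set $a=1/(2C_0j^2)$.

On $\Omega$, the map $F$ is $\sqrt n/2$-Lipschitz on the unit ball and $|F|\le\sqrt n$ there. So $\theta\mapsto u$ is $\sqrt{n/2}$-Lipschitz. The unit sphere has log-Sobolev constant at most $2/n$ for $n\ge4$ [4]. Hence $\pi_T\in\mathcal L_d$ on $\Omega$.

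Fix $t\in[1/2,1]$, and write $y_t=(y',y'')$ according to the two blocks. Let $b_T=\mathbb E[F(\theta)\mid y_t,T]$, and let $\hat b$ be the second block of the estimator. We may project $\hat b$ onto the ball of radius $\sqrt n$, since this does not increase its error on $\Omega$. All expectations below include $T$. Given $T$, the samples are independent of $(u,y_t)$, so
$$
\mathbb E|\hat b-b_T|^2=\mathbb E|\hat b-F(\theta)|^2-\mathbb E|b_T-F(\theta)|^2. \tag{A.1}
$$
Put $\psi(v)=v/(1+tv)$, and note that $1/4\le\psi'\le1$ on $[0,1]$.

*Risk with samples only.* Let $P$ be the orthogonal projection onto the span of the $N$ tensors $(\theta^{(i)})^{\otimes j}$ determined by the samples. Given the samples and $\theta$, the coordinates of $F(\theta)$ are independent Gaussians with variance $a^2(1-|P\theta^{\otimes j}|^2)$. With $\theta'$ an independent copy of $\theta$, the Cauchy–Schwarz inequality for the Hilbert–Schmidt product gives
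$$\mathbb E|P\theta^{\otimes j}|^2\le\big(N\,\mathbb E\langle\theta,\theta'\rangle^{2j}\big)^{1/2}\le\big(N(2j-1)!!\,n^{-j}\big)^{1/2}=o(1).$$
Even an estimator that is told $\theta$ therefore has risk
$$\mathbb E|\hat b-F(\theta)|^2\ge n\big(\psi(a^2)-o(1)\big).$$

*Risk with a known prior.* Let $\tilde\theta=y'/|y'|$ and $r=\mathbb E\langle\theta,\tilde\theta\rangle^j$. Uniformly in $t\in[1/2,1]$, the inner product $\langle\theta,\tilde\theta\rangle$ converges in probability to $\sqrt{t/(t+4)}\ge1/3$. Thus $r\ge3^{-j}-o(1)$.

The prediction $rF(\tilde\theta)$ has mean squared error $nv$, where $v=a^2(1-r^2)$. The estimator
$$rF(\tilde\theta)+\frac{tv}{1+tv}\big(y''-rF(\tilde\theta)\big)$$
is a function of $(y_t,T)$ and has mean squared error $n\psi(v)$. Hence $\mathbb E|b_T-F(\theta)|^2\le n\psi(v)$.

*Conclusion.* By (A.1),
$$\mathbb E|\hat b-b_T|^2\ge n\big(a^29^{-j}/4-o(1)\big),$$
uniformly in $t\in[1/2,1]$. The event $\Omega^c$ contributes $o(n)$, because $|\hat b|\le\sqrt n$ and $\mathbb E|b_T|^4=O(n^2)$. Integrating over $t$, we find some $T\in\Omega$ for which the integrated error is at least $na^29^{-j}/16$ when $d$ is large. This is at least $c^jd$ for a universal $c>0$. $\square$
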